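# Convergence Rates of the Random Relative Utility Split Scheme in Utility Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In utility preference robust optimization, the ambiguity set is often elicited by the random relative utility split (RRUS) scheme. Each question compares a lottery on two random outcomes with their midpoint, and the lottery probability is chosen to halve its feasible range. Whether the scheme converges has been open. We consider normalized, increasing, $L$-Lipschitz utility functions on a bounded interval and error-free answers. We prove that the radius of the ambiguity set in the Kolmogorov metric tends to zero from every initial moment-type set containing the true utility function. For concave utility functions, the worst-case expected radius after $m$ questions has exact order $L^2/m$ when $L\ge2$ and $m$ is large. Without concavity, halving is polynomially suboptimal. For $L\ge2$ and large $m$, its worst-case expected radius lies between $m^{-0.99}$ and $O(m^{-1/2-\delta})$ for some $\delta=\delta(L)>0$; the lower bound uses an initial set depending on $m$. Drawing the probability uniformly from its feasible range instead gives $O(m^{-1+\gamma})$ for every $\gamma>0$, and the exponent $1$ cannot be improved.

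**keywords** Preference elicitation; random relative utility split; moment-type conditions; non-concave utility functions; rate of convergence

## 1 Introduction

Preference robust optimization (PRO) evaluates a decision by its worst expected utility over all utility functions compatible with the available information. Armbruster and Delage (2015) describe this information by shape restrictions and lottery comparisons, and Hu and Mehrotra (2015) by moment-type conditions. To generate the comparisons, Armbruster and Delage propose the random relative utility split (RRUS) scheme, which remains a standard benchmark, see Zhang et al. (2026).

Guo and Xu (2021) extend the moment-type model to Lipschitz utility functions that need not be concave, and study the error of approximating a given ambiguity set by piecewise linear functions. In their experiments the set is generated by RRUS, and the worst case utility function is seen to approach the true one both with and without concavity. Their analysis does not address this second limit. We ask how fast the questionnaire shrinks a moment-type ambiguity set, and whether halving is the right way to split it.

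Convergence has recently been proved for schemes in which the modeller selects the outcomes. Chen et al. (2026) bound the radius by $40L\log_2m/m$ for their maximum utility split scheme on concave utility functions, and Wei et al. (2026) analyse a coordinate-wise polyhedral method. Chen et al. also point out that no convergence guarantee is available for RRUS. The difficulty is that an RRUS answer constrains a ratio of three unknown utility values. The questions fill a two-dimensional region, and after $m$ questions only a sparse subset of that region has been visited at resolution $1/m$.

Halving a feasible range has also been studied in contextual search. Cohen et al. (2020) and Paes Leme and Schneider (2018, Theorem 34) show that it can be exponentially slow in the dimension. Their examples use specially chosen linear functionals with many nonzero coordinates, and do not apply to the three-outcome questions of RRUS.

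Our contributions are as follows. First, we prove that RRUS converges from every initial set, with expected radius $O(L\ln^2m/\sqrt m)$ (Theorem 3.1). Second, we show that in the concave case the worst-case expected radius has exact order $L^2/m$ for $L\ge 2$ and large $m$. We also find the order for each individual utility function whose initial slope is at most $L/2$ (Theorems 5.1 and 5.2). Third, we show that without concavity the worst-case exponent of RRUS, over moment-type initial sets and for $L\ge2$, lies strictly between $1/2$ and $1$. Replacing the midpoint of the feasible range by a uniformly random point of it achieves the optimal exponent $1$ (Theorems 6.1 and 6.2). We do not determine the exact exponent of the midpoint rule in this case.

The main tool, Proposition 4.1, combines two ideas from other areas. One is that a function passing most three-point tests is close to a linear one (Blum et al. (1993)). The other is that expansion of a sparse constraint system upgrades control of most coordinates to control of all (Sipser and Spielman (1996)). Random thresholds are familiar from one-bit measurement, see Plan and Vershynin (2014).

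Section 2 describes the scheme and Section 3 proves convergence. Section 4 analyses sparse questionnaires. Sections 5 and 6 treat the concave and the general case, and Section 7 concludes.

## 2 Ambiguity set and elicitation scheme

We scale the outcomes to $[0,1]$ and fix $L\ge1$. Let $\mathscr S_L$ be the set of increasing (nondecreasing) $L$-Lipschitz functions with $u(0)=0$ and $u(1)=1$, and let $\mathscr C_L$ be the set of its concave members. The initial ambiguity set is

$$\mathcal U_0:=\Big\{u\in\mathscr S:\int_0^1\psi_j(t)\,du(t)\le c_j,\ j=1,\dots,J\Big\},\tag{2.1}$$

where $\mathscr S$ is $\mathscr S_L$ or $\mathscr C_L$, the $\psi_j$ are integrable and $J\ge0$.

**Assumption 2.1** *The true utility function $u^*$ belongs to $\mathcal U_0$. The decision maker always chooses the prospect with larger expected utility under $u^*$, and chooses the sure outcome when indifferent.*

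For a pair $q=(r,s)$ with $r<s$, we always write $c:=(r+s)/2$. If $u(s)>u(r)$, let

$$\rho_u(q):=\frac{u(c)-u(r)}{u(s)-u(r)}.$$

**Definition 2.1 (RRUS scheme)** *Given $\mathcal U_m$, proceed as follows.*

*Step 1. Draw $q=(r,s)$ uniformly from $\{0\le r<s\le1\}$, independently of the past.*

*Step 2. Let $I_1$ and $I_2$ be the infimum and supremum of $\rho_u(q)$ over $u\in\mathcal U_m$ with $u(s)>u(r)$, or $0$ and $1$ if there is no such $u$. Set $p:=(1-\theta)I_1+\theta I_2$. The* midpoint rule *takes $\theta=1/2$. The* uniform rule *draws $\theta$ independently and uniformly from $[0,1]$.*

*Step 3. Offer the sure outcome $c$ against the lottery paying $s$ with probability $p$ and $r$ otherwise. If $c$ is chosen, $\mathcal U_{m+1}$ consists of the $u\in\mathcal U_m$ with $u(c)\ge(1-p)u(r)+pu(s)$. Otherwise it consists of those satisfying the reverse weak inequality.*

The midpoint rule is the original scheme. We study the radius

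$$R_m:=\sup_{u\in\mathcal U_m}\|u-u^*\|_\infty .$$

It controls the PRO model. For a reward $f$ with values in $[0,1]$, let

$$\vartheta_m:=\max_{x\in X}\min_{u\in\mathcal U_m}\mathbb E_P[u(f(x,\xi))],\qquad \vartheta^*:=\max_{x\in X}\mathbb E_P[u^*(f(x,\xi))].$$

Then $0\le\vartheta^*-\vartheta_m\le R_m$, and every robust optimal decision is $R_m$-optimal for $u^*$.

**Remark 2.1** (i) If $\mathcal U_0$ is $\mathscr S_L$ or $\mathscr C_L$, linear interpolation at the outcomes of all past and current questions preserves membership of $\mathcal U_m$. Hence $I_1$ and $I_2$ can be computed over piecewise linear functions, as in Guo and Xu (2021).

(ii) We retain the Lipschitz bound also in the concave case. Without it, $\min\{L'x,\alpha+(1-\alpha)u^*(x)\}$ agrees with all answers for any $\alpha\in(0,1)$ and large $L'$, so the radius never decreases.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $|\cdot|$ denotes Lebesgue measure or cardinality.

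## 3 Convergence of the scheme

### 3.1 Effect of a single question

Let $V$ denote the current set of errors $v=u-u^*$. It decreases with time and contains $0$. Each $v\in V$ is $L$-Lipschitz, with $v(0)=v(1)=0$.

For $x,y\in[0,1]$ with midpoint $c$, put $a(x,y):=|u^*(y)-u^*(c)|$ and

$$\Lambda_{(x,y)}(g):=a(x,y)\big(g(c)-g(x)\big)+a(y,x)\big(g(c)-g(y)\big).\tag{3.1}$$

This functional is symmetric in $x,y$ and vanishes on constants and on $u^*$. For $q=(r,s)$ let $D_q:=u^*(s)-u^*(r)=a(r,s)+a(s,r)$. If $D_q>0$, write $\rho^*:=\rho_{u^*}(q)$ and

$$\ell_q(g):=\Lambda_q(g)/D_q=g(c)-(1-\rho^*)g(r)-\rho^*g(s).$$

For $u=u^*+v$ with $u(s)>u(r)$, we then have

$$\rho_u(q)-\rho^*=\frac{\ell_q(v)}{u(s)-u(r)}.\tag{3.2}$$

We call $q$ *regular* if $D_q>0$ and $|v(r)|,|v(s)|\le D_q/100$ for all $v\in V$. We call a question *central* if $\theta\in[0.4,0.6]$. Under either rule this has probability at least $1/5$, independently of $q$ and of the past. For a function $\varphi$ on $V$, let $w(\varphi):=\sup_V\varphi-\inf_V\varphi$.

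**Lemma 3.1** *(i) Let $\varphi$ be a bounded function on $V$ with $\varphi(0)=0$, and let $\mathcal Q$ be a set of regular pairs. Suppose that each $q\in\mathcal Q$ has a number $b_q$ with $|b_q\ell_q(v)-\varphi(v)|\le\delta$ on $V$. Once $k$ central questions have fallen in $\mathcal Q$, every surviving $v$ satisfies*

$$|\varphi(v)|\le(2/3)^kw(\varphi)+10\delta,$$

*where $w(\varphi)$ is the initial width.*

*(ii) Let $\sigma\in\{-1,1\}$ and $\delta\in(0,1)$, and suppose a regular $q$ is drawn under the uniform rule. With probability at least $\delta$, every surviving $v$ satisfies $\sigma\ell_q(v)\le2\delta w(\ell_q)$, where $w(\ell_q)$ is the width before the question.*

**Proof.** For regular $q$, the denominator in (3.2) lies in $[0.98D_q,1.02D_q]$. Since $0\in V$,

$$0.98D_q(I_2-I_1)\le w(\ell_q)\le1.02D_q(I_2-I_1).$$

Part (i). A central question multiplies $I_2-I_1$ by at most $0.6$, and hence $w(\ell_q)$ by at most $2/3$. The new width of $\varphi$ is therefore at most $\frac23(w(\varphi)+2\delta)+2\delta$. Iterate, and use $\varphi(0)=0$.

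Part (ii). Take $\sigma=1$; the other case is symmetric. If $I_2-\rho^*\le\delta(I_2-I_1)$, the inequality holds already by (3.2). Otherwise $0<p-\rho^*<\delta(I_2-I_1)$ with probability $\delta$. The answer then imposes $\rho_u(q)\le p$, and (3.2) again gives the inequality. $\square$

### 3.2 An explicit error bound

**Theorem 3.1 (Convergence)** *Let Assumption 2.1 hold. Under either rule, $R_m\to0$ almost surely, and*

$$\mathbb E R_m\le CL(\ln m)^2/\sqrt m\qquad\text{for all }m\ge2.$$

**Proof.** Fix $k\ge1$, and let $h:=2^{-k}$ and $e:=31kLh$. Call a dyadic interval *steep* if $u^*$ increases by at least $200e$ over it. Ancestors of steep intervals are steep.

We use phases $l=0,\dots,k-1$, each of $\lceil Ckh^{-2}\rceil$ questions. The aim of phase $l$ is to achieve $|v|\le31(l+1)Lh$ at the midpoint of every steep interval of length $2^{-l}$.

Let $[r,s]$ be such an interval and suppose the earlier phases succeeded, so that $|v(r)|,|v(s)|\le31lLh$. Put $q:=(r,s)$ and $\mathcal Q:=[r,r+h]\times[s-h,s]$. For $q'=(r',s')\in\mathcal Q$ we have $D_{q'}\ge100e$ and $|v(r')|,|v(s')|\le e$, so $q'$ is regular. Since $\ell_{q'}(u^*)=0$ and each outcome moves by at most $h$,

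$$D_q\,|\rho_{u^*}(q')-\rho_{u^*}(q)|\le2Lh.$$

Consequently

$$|\ell_{q'}(v)-\ell_q(v)|\le2Lh+\frac{2Lh}{D_q}|v(s)-v(r)|\le3Lh.$$

Apply Lemma 3.1(i) with $\varphi=\ell_q$, whose width is at most $4$. After $2k+4$ central questions in $\mathcal Q$ we have $|\ell_q(v)|\le31Lh$, and hence $|v(c)|\le31(l+1)Lh$.

Each question is central and in $\mathcal Q$ with probability at least $2h^2/5$. By the Chernoff bound, for large $C$ the phase supplies $2k+4$ of them except with probability $4^{-k}$. There are fewer than $2^k$ intervals, so all phases succeed with probability at least $1-2^{-k}$.

In that event every point lies in a dyadic interval that is either not steep or of length $h$, and at whose ends $|v|\le e$. Monotonicity of $u$ and $u^*$ gives $\|v\|_\infty\le201e$. Thus

$$\mathrm{Prob}(R_m>CkL2^{-k})\le2^{-k}\qquad\text{for }m\ge Ck^24^k.\tag{3.3}$$

Taking the largest admissible $k$ gives the bound. Almost sure convergence follows because $R_m$ is decreasing. $\square$

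The next lemma, proved in the appendix, reduces sharper rates to the cost of halving the radius.

**Lemma 3.2** *Let $\kappa\in[1,2]$. Suppose that for every $\varepsilon\le\varepsilon_0$, whenever the radius is at most $\varepsilon$, some fixed number of further questions, at most $K_0\varepsilon^{-\kappa}$, reduces it to at most $\varepsilon/2$ with conditional probability at least $1/2$. Then*

$$\mathbb ER_m\le C(K_0/m)^{1/\kappa}+2^{-\lfloor m/(2T_0)\rfloor},$$

*where $T_0$ depends only on $L$ and $\varepsilon_0$.*

## 4 Error bounds for sparse questionnaires

Divide $[0,1]$ into $n$ *cells* of equal length. The preceding proof waits for prescribed pairs of cells to be drawn, which takes at least $n^2$ questions. We now show that far fewer questions determine the error up to an affine transformation of $u^*$.

### 4.1 Stability of the three-point equation

Let

$$\mathcal A:=\{\alpha(1-u^*)+\alpha'u^*:\ |\alpha|,|\alpha'|\le1\}.$$

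Each $A\in\mathcal A$ is $2L$-Lipschitz, and satisfies $\Lambda_q(A)=0$ and $\|A\|_\infty=\max\{|A(0)|,|A(1)|\}$.

**Lemma 4.1** *(i) For every $u^*\in\mathscr S_L$ and $x\in[0,1]$, we have $\int_0^1a(x,y)\,dy\ge1/(32L)$. In particular, $\{y:a(x,y)\ge1/(64L)\}$ has measure at least $1/(64L)$.*

*(ii) For every $\beta>0$ there is $\zeta(L,\beta)>0$ with the following property. If $u^*\in\mathscr S_L$, $g$ is measurable with $|g|\le1$, and*

$$\int_0^1\!\!\int_0^1|\Lambda_{(x,y)}(g)|\,dx\,dy\le\zeta(L,\beta),$$

*then $\|g-A\|_{L^1}\le\beta$ for some $A\in\mathcal A$.*

The proof is in the appendix. No lower bound on the slope of $u^*$ is needed.

### 4.2 A uniform bound

We write $\operatorname{osc}_Iv:=\sup_Iv-\inf_Iv$.

**Proposition 4.1** *Let $\beta\in(0,1)$. For the uniform rule, fix $\gamma\in(0,1)$ and set $\kappa:=1+\gamma$. There exist $\eta\in(0,\beta)$, $n_0$ and, for the midpoint rule, $\kappa\in(1,2)$, depending only on $L$, $\beta$ (and $\gamma$), such that the following holds.*

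*Let $n\ge n_0$ and $0<\varepsilon\le\eta/100$. Suppose that the current radius is at most $\varepsilon$. Let $G$ be a union of cells with $|G|\ge1-\eta$, such that $\operatorname{osc}_Iv\le\eta\varepsilon$ for all cells $I\subset G$ and all $v\in V$.*

*Then, with probability at least $3/4$, every $v$ surviving $\lceil n^\kappa\rceil$ further questions has some $A\in\mathcal A$ with $|v/\varepsilon-A|\le\beta$ on $G$.*

**Proof.** Let $\tau:=1/2$ for the midpoint rule and $\tau:=\gamma/2$ for the uniform rule. Set

$$l_0:=\lceil2/\tau\rceil,\qquad\beta_0:=\frac{\beta}{2(200L)^{l_0}},\qquad\eta:=\min\Big\{\frac{\beta_0}{40},\frac{\zeta(L,\beta_0^2)}{60}\Big\}.$$

Write $g:=v/\varepsilon$, so that $|g|\le1$. We take $n$ large throughout.

*Step 1: certified blocks.* A *block* is the set of pairs $q$ for which $r,c,s$ lie in three specified cells of $G$, provided it has positive probability. That probability lies in $[n^{-2},2n^{-2}]$. Over a block, $\Lambda_q(g)$ varies by at most $2\eta+8L/n\le3\eta$.

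For a sign $\sigma$, call $(B,\sigma)$ *certified* if, after the further questions, $\sigma\Lambda_q(g)\le40\eta$ for all $q\in B$ and all surviving $g$. We claim that for every fixed set $F$ of signed blocks,

$$\mathrm{Prob}(\text{no member of }F\text{ is certified})\le\exp(-n^{\tau-1}|F|).\tag{4.1}$$

If a block contains a pair with $D_q\le\eta$, then $|\Lambda_q(g)|\le5\eta$ throughout it, and both signs are certified. So we may assume that all pairs in the blocks of $F$ have $D_q>\eta$, and hence are regular. There are at least $|F|/2$ distinct blocks in $F$.

Under the uniform rule, apply Lemma 3.1(ii) with $\delta=\eta$. A question in $B$ certifies a prescribed sign with probability at least $\eta$, because $8\eta+3\eta\le40\eta$. The probability in (4.1) is thus at most $\exp(-n^{1+\gamma}\eta|F|/(2n^2))$, which proves the claim.

Under the midpoint rule, choose an integer $K$ with $4(2/3)^K\le\eta$, and set $\kappa:=2-1/(4K)$. Apply Lemma 3.1(i) with $\varphi(v)=\Lambda_{q_0}(g)$ for a fixed $q_0\in B$, and $\delta=3\eta$. It shows that $K$ questions in $B$ give $|\Lambda_q(g)|\le34\eta$ throughout $B$. With $T:=\lceil n^\kappa\rceil$, a block receives at least $K$ questions with probability at least

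$$\binom TKn^{-2K}(1-n^{-2})^T=(1+o(1))\frac{n^{-1/4}}{K!}\ge2n^{-1/2}.$$

Multinomial counts satisfy $\mathrm{Prob}(N_i\le k_i\text{ for all }i)\le\prod_i\mathrm{Prob}(N_i\le k_i)$ (Mallows (1968)). This gives (4.1).

*Step 2: a bound in the mean.* On $G$, each $g$ is within $2\eta$ of a function $\hat g$ that is constant on cells and takes values in $\eta\mathbb Z\cap[-1,1]$. There are at most $(3/\eta)^n$ such functions. Let $F(\hat g)$ consist of the signed blocks $(B,\sigma)$ with $\sigma\Lambda_q(\hat g)>44\eta$ for some $q\in B$.

If $g$ survives, no member of $F(\hat g)$ is certified. By (4.1), except with probability $(3/\eta)^n\exp(-\eta n^{1+\tau})=o(1)$, every survivor has $|F(\hat g)|<\eta n^2$.

A random pair then lies in a block of $F(\hat g)$ with probability at most $2\eta$, and in no block with probability at most $4\eta$. Elsewhere $|\Lambda_q(g)|\le48\eta$, and always $|\Lambda_q(g)|\le2$. So the mean of $|\Lambda_q(g)|$ is at most $60\eta$. Lemma 4.1(ii) gives $A\in\mathcal A$ such that $f:=g-A$ satisfies $\|f\|_{L^1}\le\beta_0^2$.

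*Step 3: expansion.* Let $S$ be a set of at most $\beta_0n$ cells, and let $I\subset G$ be a cell with centre $x$. An *outlet* of $I$ relative to $S$ is a block containing a pair with endpoints $x,y$ such that

- $a(x,y)\ge1/(64L)$, and
- the cells of $y$ and of $(x+y)/2$ are not in $S$.

Requiring these two cells to be in $G$ and not in $S$ excludes a set of $y$ of measure at most $3(\eta+\beta_0)\le1/(128L)$. By Lemma 4.1(i), $I$ has at least $n/(128L)$ outlets. A block is an outlet of at most two cells.

Call $I$ *exposed* relative to $S$ if there is a sign with which none of its outlets is certified. Fix $S$, a set of $t\ge1$ cells and a sign for each. By (4.1), these cells are all exposed with those signs with probability at most $\exp(-tn^\tau/(256L))$. With $|S|\le tn^{\tau/2}$, there are at most $(2n)^{t(1+n^{\tau/2})}$ choices. Summing over $t$, we find that with probability $1-o(1)$,

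$$\#\{\text{cells exposed relative to }S\}\le n^{-\tau/2}|S|\quad\text{for all }S\text{ with }|S|\le\beta_0n.\tag{4.2}$$

*Step 4: a uniform bound.* Assume the conclusions of Steps 2 and 3, and fix a survivor. On each cell of $G$ we have $\operatorname{osc}f\le\eta+2L/n\le\beta_0$. Let $t_l:=2\beta_0(200L)^l$, and let $S_l$ be the set of cells of $G$ on which $\sup|f|>t_l$. Then $|S_0|\le\beta_0n$ by the $L^1$ bound.

Suppose $I$ is not exposed relative to $S_l$. It then has a certified outlet of each sign. Since $\Lambda_q(f)=\Lambda_q(g)$, formula (3.1) gives at the centre $x$ of $I$

$$|f(x)|\le64L(40\eta+2t_l)\le160Lt_l.$$

Hence $\sup_I|f|\le t_{l+1}$, that is, $I\notin S_{l+1}$. By (4.2), $|S_{l+1}|\le n^{-\tau/2}|S_l|$. So $S_{l_0}$ is empty, and $|f|\le t_{l_0}=\beta$ on $G$. $\square$

## 5 Increasing concave utility function case

### 5.1 Upper bound

Under concavity, errors of size $\varepsilon$ are nearly constant on most cells of length about $\sqrt\varepsilon$. Suppose the radius is at most $\varepsilon$, and call an interval $I$ *$\eta$-rough* if $\operatorname{osc}_Iv>\eta\varepsilon$ for some $v\in V$.

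**Lemma 5.1** *Let $\mathcal U_0\subset\mathscr C_L$ and $\eta\in(0,1)$. Among the cells of length $h=1/n$, at most $30Lh/(\eta^2\varepsilon)$ are $\eta$-rough. None is $\eta$-rough if $h\le\eta\varepsilon/L$.*

**Proof.** The last assertion holds because $v$ is $L$-Lipschitz. Assume $h>\eta\varepsilon/L$ and put $H:=4h/\eta$. The number of cells at distance less than $H$ from $\{0,1\}$ is at most $10/\eta\le10Lh/(\eta^2\varepsilon)$.

For any other cell $I$, let $\mu(I)$ be the decrease of the slope of $u^*$ across the open $H$-neighbourhood of $I$. For almost every $y\in I$ and each $u=u^*+v$, concavity gives

$$u'(y)\le\frac{u(y)-u(y-H)}H\le(u^*)'(y)+\mu(I)+\frac{2\varepsilon}H.$$

A matching lower bound follows from the chord over $[y,y+H]$. Thus $\operatorname{osc}_Iv\le h\mu(I)+\eta\varepsilon/2$, and a rough cell has $\mu(I)>\eta\varepsilon/(2h)$.

Each point lies in at most $10/\eta$ of the neighbourhoods, so $\sum_I\mu(I)\le10L/\eta$. At most $20Lh/(\eta^2\varepsilon)$ of these cells are therefore rough. $\square$

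**Theorem 5.1 (Upper bound under concavity)** *Let Assumption 2.1 hold with $\mathcal U_0\subset\mathscr C_L$, and use either rule. If the left derivative of $u^*$ at some $z\in(0,1]$ is at least $\lambda\in(0,1]$, then*

$$\mathbb ER_m\le\frac{CL}{zm}\qquad\text{for }m\ge m_0(L,z,\lambda).$$

*In particular, $\mathbb ER_m\le CL^2/m$ for $m\ge m_0(L)$, whatever $u^*$ is.*

**Proof.** By Lemma 3.2, it suffices to halve a radius $\varepsilon\le\varepsilon_0(L,z,\lambda)$ with $CL/(z\varepsilon)$ questions and probability at least $1/2$. Let $\eta_1:=1/200$ and $\beta:=\eta_1\lambda z/20$. Take $\eta$ and $\kappa<2$ from Proposition 4.1, with $\gamma=1/2$ for the uniform rule.

*Stage 1.* Let $n:=\lceil(30L/(\eta^3\varepsilon))^{1/2}\rceil$. By Lemma 5.1, the cells that are not $\eta$-rough form a set $G$ with $|G|\ge1-\eta$. Proposition 4.1 applies, at a cost of $\lceil n^\kappa\rceil=o(1/\varepsilon)$ questions.

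With probability at least $3/4$, we can therefore fix $A_v\in\mathcal A$ for each survivor $v$, with $A_0=0$, such that $f_v:=v/\varepsilon-A_v$ satisfies $|f_v|\le\beta$ on $G$. Everywhere, $|f_v|\le2$.

*Stage 2.* Fix a power $h_0$ of $1/2$ with $h_0\le\min\{z/10,\eta_1/(2L)\}$. Start from the dyadic intervals of length $h_0$, and bisect $\eta_1$-rough intervals until none remains. By Lemma 5.1, for small $\varepsilon$:

- every final interval has length $h>\eta_1\varepsilon/(2L)$;
- at most $120Lh/(\eta_1^2\varepsilon)$ final intervals have a given length $h$.

On each final interval $I$ we have $\operatorname{osc}_If_v\le\eta_1+2Lh_0\le2\eta_1$.

Let $x_I$ be the left end of $I$. Let $\mathcal Q_I$ consist of the pairs with one endpoint $x\in I$, whose other endpoint $y$ and midpoint lie in $G$, and for which

$$y\in[0.8z,z]\ \text{ if }x_I\le z/2,\qquad y\in[0,0.2z]\ \text{ if }x_I>z/2.$$

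In both cases, the segment from $y$ to the midpoint contains a subinterval of $[0,z]$ of length $0.1z$. Hence $a(x,y)\ge\lambda z/10$, and these pairs are regular for small $\varepsilon$. For each $x$, the conditions involving $G$ exclude a set of $y$ of measure at most $3\eta\le0.1z$. So a question is central and in $\mathcal Q_I$ with probability at least $z|I|/25$.

For $q\in\mathcal Q_I$, formula (3.1) gives

$$\Big|-\frac{\Lambda_q(v)}{\varepsilon\,a(x,y)}-f_v(x_I)\Big|\le2\eta_1+\frac{20\beta}{\lambda z}=3\eta_1.$$

By Lemma 3.1(i), twelve central questions in $\mathcal Q_I$ force

$$\sup_I|f_v|\le4(2/3)^{12}+32\eta_1<1/4.$$

Now ask twelve batches of $\lceil C_1L/(z\varepsilon)\rceil$ questions. The probability that some $\mathcal Q_I$ gets no central question in some batch is at most

$$12\sum_h\frac{120}{\eta_1^2}\cdot\frac{Lh}\varepsilon\exp\Big(-\frac{C_1}{25}\cdot\frac{Lh}\varepsilon\Big).$$

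The numbers $Lh/\varepsilon$ run through a geometric sequence of ratio $2$ and exceed $\eta_1/2$. The sum is therefore below $1/4$ for a sufficiently large absolute constant $C_1$.

So with probability at least $9/16$, every survivor has $|f_v|\le1/4$ on $[0,1]$. Since $v(0)=v(1)=0$, this gives $\|A_v\|_\infty\le1/4$, and hence $\|v\|_\infty\le\varepsilon/2$.

For the last assertion take $z=1/(2L)$ and $\lambda=1/2$. This is admissible by concavity, because $u^*(z)\le1/2$ and $u^*(1)=1$. $\square$

### 5.2 Lower bound

Let $z^*:=\min\{x:u^*(x)=1\}\ge1/L$ be the saturation point of $u^*$.

**Theorem 5.2 (Lower bound under concavity)** *Let Assumption 2.1 hold with $\mathcal U_0=\mathscr C_L$, and let $m\ge L^2$. Under any rule for choosing $p$, the following hold.*

*(i) For every $u^*$,*

$$\mathbb ER_m\ge\frac{L-(u^*)'_+(0)}{32z^*m}.$$

*(ii) If $L\ge4$, $u^*(x)=\min\{Lx/2,1\}$ and the reward is constantly $2/L$, then $\mathbb E(\vartheta^*-\vartheta_m)\ge L^2/(1280m)$.*

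**Proof.** Part (i). Put $t:=1/(8z^*m)\le1/(8L)$ and $\alpha:=t(L-(u^*)'_+(0))$. Consider

$$u(x):=\min\{Lx,\ \alpha+(1-\alpha)u^*(x)\}\in\mathscr C_L.$$

On $[t,1]$ we have $u=\alpha+(1-\alpha)u^*$, so $u$ agrees with every answer for which $r\ge t$. If $c\ge z^*$, the sure outcome is chosen and $u(c)=1$, so $u$ agrees again.

Any other question has $r<t$ and $s<2z^*$, which has probability at most $4tz^*=1/(2m)$. Thus $u\in\mathcal U_m$ with probability at least $1/2$. Finally, $u(t)-u^*(t)\ge\alpha/2$.

Part (ii). Here $z^*=2/L$. Put $t:=1/(80z^*m)$, and obtain $u\in\mathscr C_L$ by replacing $u^*$ with its chord on $[z^*-t,z^*+t]$. Then $u(z^*)=1-Lt/4$.

As above, $u$ agrees with an answer unless one of the three outcomes lies in this interval and $c<2z^*$. Considering $r$, $s$ and $c$ in turn, this has probability at most $(16+8+16)tz^*=1/(2m)$. So $\vartheta^*-\vartheta_m\ge L^2/(640m)$ with probability at least $1/2$. $\square$

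**Corollary 5.1 (Exact order)** *Let $\mathcal U_0=\mathscr C_L$ with $L\ge2$, and use either rule. For $m\ge m_0(L)$,*

$$\frac{L^2}{128\,m}\le\sup_{u^*\in\mathscr C_L}\mathbb ER_m\le\frac{CL^2}m.$$

*For each fixed $u^*$ with $(u^*)'_+(0)\le L/2$ and all large $m$, $\mathbb ER_m$ is within absolute constant factors of $L/(z^*m)$.*

**Proof.** For the first assertion, apply Theorem 5.2(i) to $u^*(x)=\min\{Lx/2,1\}$, together with Theorem 5.1. For the second, use Theorem 5.2(i), and Theorem 5.1 with $z=z^*/2$. $\square$

**Remark 5.1** The two factors of $L$ have different sources. One is the error that can be hidden in an interval containing no informative outcome. The other arises because a question whose sure outcome exceeds $z^*$ has a predictable answer. Only a fraction of order $z^*$ of the questions with a low outcome avoid this, and $z^*$ can be of order $1/L$. The bound of Chen et al. (2026) for the maximum utility split scheme is linear in $L$; Theorem 5.2 excludes such a bound for RRUS.

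## 6 Increasing utility function case

### 6.1 Rates for the two rules

**Theorem 6.1 (Rates without concavity)** *Let Assumption 2.1 hold.*

*(i) Under the midpoint rule, there are $\delta,C_L>0$ depending only on $L$ such that $\mathbb ER_m\le C_Lm^{-1/2-\delta}$ for all $m\ge1$.*

*(ii) Under the uniform rule, for every $\gamma\in(0,1)$ there is $C_{L,\gamma}$ such that $\mathbb ER_m\le C_{L,\gamma}m^{-1+\gamma}$ for all $m\ge1$.*

*(iii) If $L\ge2$, $\mathcal U_0=\mathscr S_L$ and $u^*(x)=x$, then any $m$ questions with three outcomes each leave $R_m\ge1/(6m+2)$.*

**Proof.** Parts (i) and (ii). Apply Proposition 4.1 with $\beta=1/4$, $n=\lceil L/(\eta\varepsilon)\rceil$ and $G=[0,1]$. The oscillation condition holds because $v$ is $L$-Lipschitz. Since $v(0)=v(1)=0$, the conclusion gives $\|v\|_\infty\le\varepsilon/2$.

Lemma 3.2 now yields $\mathbb ER_m=O(m^{-1/\kappa})$. Here $\kappa<2$ for the midpoint rule, and $\kappa=1+\gamma$ for the uniform rule.

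Part (iii). Some open interval of length $1/(3m+1)$ contains no outcome. Add to $u^*$ a tent with slopes $\pm1$ on that interval. $\square$

### 6.2 The midpoint rule is polynomially slower

The rate in Theorem 6.1(ii) is uniform over initial sets. We now show that the midpoint rule cannot achieve it.

In the example, the decision maker is risk neutral, but is known only to be nearly so, and to be risk averse up to a tolerance. The latter is a form of the approximate concavity of Hyers and Ulam (1952). It makes the feasible range lopsided, so that its midpoint almost always misses the true ratio by a margin. The margins leave room for narrow peaks in the utility function.

**Theorem 6.2 (Lower bound for halving)** *Let $L\ge2$ and $u^*(x)=x$. For every sufficiently large $m$ there is a set $\mathcal U_0\ni u^*$ of the form (2.1), with step functions $\psi_j$, for which the midpoint rule has $\mathbb ER_m\ge m^{-0.99}$.*

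**Proof.** Let $n:=\lceil m^{90/91}\rceil$, $\varepsilon:=1/n$ and $\Delta:=n^{1/90}$, so that $m\varepsilon\le\Delta$. Let $\mathcal U_0$ consist of the $u\in\mathscr S_L$ such that

$$|u(r)-r|\le15\varepsilon,\qquad u\Big(\frac{r+s}2\Big)\ge\frac{u(r)+u(s)}2-10\varepsilon\tag{6.1}$$

for all $r,s\in(\varepsilon/N)\mathbb Z\cap[0,1]$, where $N:=\lceil10L\rceil$. These are finitely many moment-type conditions. By Lipschitz continuity, every $v\in\mathcal U_0-u^*$ satisfies

$$\|v\|_\infty\le15.1\varepsilon,\qquad\ell_q(v)\ge-10.1\varepsilon\quad\text{for all }q.\tag{6.2}$$

Here $\rho^*=1/2$ for every pair.

*Step 1: good and bad questions.* For $x\in[0,1]$, let $x^\circ$ denote the two endpoints of the cell containing $x$. We classify the questions recursively, using the following objects built from the earlier questions.

Form a graph on $\{0,\varepsilon,\dots,1\}$ by joining consecutive grid points, and by joining all points of $r^\circ\cup c^\circ\cup s^\circ$ to each other for each earlier question. Let $Z$ consist of $0$, $1$ and the points $r^\circ\cup c^\circ\cup s^\circ$ of all earlier bad questions. Let $d$ be the graph distance, and $d_Z$ the distance after identifying $Z$ to one vertex.

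For a new pair $q=(r,s)$, let $B:=\{x:d_Z(x,c^\circ)\le9\}$. Let $M$ be the set of grid points at Euclidean distance less than $2\varepsilon$ from the midpoint of two, possibly equal, points of $B$. Then $B\subset M$ and $|M|\le4|B|^2$. Call $q$ *good* if

- (a) $s-r\ge10^4\varepsilon$;
- (b) $d(r^\circ,M)>5$ and $d(s^\circ,M)>5$;
- (c) $d(y^\circ,Z)>5$ for some $y\in\{r,s\}$.

Otherwise call it *bad*.

*Step 2: good questions miss by a margin.* We show by induction that every good question has

$$p-\tfrac12\ge\frac{1.1\varepsilon}{s-r}.\tag{6.3}$$

Its answer then imposes only $\rho_u(q)\le p$.

Let $q$ be good, with $y$ as in (c). On the grid define

$$g:=\big(10-d_Z(\cdot,c^\circ)\big)_+-\big(5-d(\cdot,y^\circ)\big)_+,$$

and interpolate linearly. By (b), the supports of the two terms are disjoint and no edge joins them. So $g$ changes by at most $1$ along each edge. By (c), $g$ is constant on $Z$. Hence

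$$u:=u^*+\varepsilon\big(g-g(0)\big)\in\mathscr S_2,\qquad\|u-u^*\|_\infty\le15\varepsilon.$$

Next, $\ell_{q'}(g)\ge-10$ for every $q'=(r',s')$. Since $-5\le g\le10$, this is clear if $g(c')\ge0$, or if at most one of $g(r'),g(s')$ is positive. In the remaining case, $r'$ and $s'$ are each at distance less than $\varepsilon$ from $B$, and $c'$ is at distance less than $\varepsilon$ from a grid point where $g<0$. That grid point belongs to $M$, contradicting (b). Thus $u\in\mathcal U_0$.

The function $u$ also agrees with all earlier answers. At a bad question, $g$ takes the same value at the three outcomes. At a good question $q'$, these three values differ by at most $1$, so (3.2) and (a) give

$$\rho_u(q')-\tfrac12\le\frac{1.01\varepsilon}{s'-r'}.$$

This is allowed by the induction hypothesis. So $u$ belongs to the current ambiguity set.

We have $g(c)=10$, $g(y)=-5$, and $g\le0$ at the other endpoint. Therefore $\ell_q(g)\ge12.5$. By (3.2), (6.2) and (a),

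$$I_2-\tfrac12\ge\frac{12.4\varepsilon}{s-r},\qquad\tfrac12-I_1\le\frac{10.2\varepsilon}{s-r},$$

which proves (6.3). Moreover $\|u-u^*\|_\infty\ge7.5\varepsilon$. So the radius is at least $7.5\varepsilon$ whenever a good pair exists.

*Step 3: bad questions are rare.* Stop the process when some cell contains more than $10\Delta$ outcomes, or when there have been $\Delta^{25}$ bad questions. A cell receives at most $4\Delta$ outcomes in expectation. By the Chernoff bound, the first event occurs within $m$ questions with probability $o(1)$.

Before stopping, degrees are $O(\Delta)$ and $|Z|=O(\Delta^{25})$. Thus $|B|=O(\Delta^9)$ unless $d(c^\circ,Z)\le9$. The exceptional $c$ form a set of measure $O(\Delta^{34}\varepsilon)$, and for them $|B|=O(\Delta^{34})$.

For fixed $c$, the points $x$ with $d(x^\circ,M)\le5$ form a set of measure $O(|B|^2\Delta^5\varepsilon)$. The joint densities of $(c,r)$ and $(c,s)$ are at most $4$. Since $\Delta^{90}\varepsilon=1$, condition (b) fails with conditional probability

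$$O\big(\Delta^{23}\varepsilon+\Delta^{34}\varepsilon\cdot\Delta^{73}\varepsilon\big)=O(\Delta^{23}\varepsilon).$$

Condition (c) fails with probability $O((\Delta^{30}\varepsilon)^2)=O(\varepsilon)$, and (a) with probability $O(\varepsilon)$.

The expected number of bad questions among the first $m$, up to stopping, is therefore $O(\Delta^{24})$. By Markov's inequality, with probability $1-o(1)$ the process has not stopped after $m$ questions. A fresh pair is then good with positive probability, so $R_m\ge7.5\varepsilon$. The theorem follows because $90/91<0.99$. $\square$

## 7 Conclusion

For Lipschitz utility functions and error-free answers, RRUS converges from every moment-type ambiguity set containing the true utility function. This explains the behaviour observed by Guo and Xu (2021). With concavity, its worst-case error is of order $L^2/m$ for large $m$. Without concavity, the midpoint rule loses a power of $m$ on suitable initial sets. A uniformly random split removes this loss at no additional computational cost.

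Some questions remain open. We have not optimized the exponent $0.99$, and we do not know the exact worst-case exponent of the midpoint rule. We also do not know whether it loses a power of $m$ when started from the whole class $\mathscr S_L$. Finally, $\delta$, $C_L$, $C_{L,\gamma}$ and $m_0$ depend on a compactness argument, so we have no explicit values for them. Theorem 3.1 does not use that argument.

## Appendix A: Proofs

**Proof of Lemma 3.2.** Let $\varepsilon_i:=2^{-i}\varepsilon_0$, and let $N_i$ be the first time the radius is at most $\varepsilon_i$. Inequality (3.3) holds from any starting set. Applying it repeatedly gives

$$\mathrm{Prob}(N_0>m/2)\le2^{-\lfloor m/(2T_0)\rfloor}$$

for some $T_0=T_0(L,\varepsilon_0)$.

By hypothesis, $N_{i+1}-N_i$ is stochastically dominated by $K_0\varepsilon_i^{-\kappa}$ times a geometric variable with success probability $1/2$. That variable has second moment $6$. By Minkowski's inequality, $\|N_i-N_0\|_{L^2}\le3K_0\varepsilon_i^{-\kappa}$.

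On $\{N_0\le m/2\}$ we have $R_m\le\sum_{i\ge0}\varepsilon_i\mathbb 1\{N_{i+1}-N_0>m/2\}$. With $\bar\varepsilon:=(K_0/m)^{1/\kappa}$, Markov's inequality for the second moment gives

$$\mathbb ER_m\le\mathrm{Prob}(N_0>m/2)+\sum_{i\ge0}\varepsilon_i\min\big\{1,\ 576(\bar\varepsilon/\varepsilon_i)^{2\kappa}\big\}.$$

Splitting the sum at $\varepsilon_i=\bar\varepsilon$ shows that it is at most $C\bar\varepsilon$. $\square$

**Proof of Lemma 4.1.** Part (i). Suppose $u^*(x)\le1/2$; the other case is symmetric. By Fubini's theorem,

$$\int_x^1a(x,y)\,dy=\int_x^1\min\{y-x,1-y\}\,du^*(y).$$

The measure $du^*$ gives $[x,1]$ mass at least $1/2$. At most $1/4$ of this mass lies within $1/(8L)$ of the endpoints. So the integral is at least $1/(32L)$. The second assertion follows from $a\le1$.

Part (ii). Suppose the assertion fails for some $\beta$. Then there are $u_k\in\mathscr S_L$ and $|g_k|\le1$ for which the double integral, formed with $u_k$, tends to zero, while $g_k$ is at $L^1$ distance more than $\beta$ from the corresponding set $\mathcal A$. With $a_k$ the coefficient formed from $u_k$, define

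$$\bar g_k(x):=\frac{\int_0^1\big[(a_k(x,y)+a_k(y,x))\,g_k\big(\tfrac{x+y}2\big)-a_k(y,x)\,g_k(y)\big]\,dy}{\int_0^1a_k(x,y)\,dy}.$$

By (3.1) and Part (i), $\|g_k-\bar g_k\|_{L^1}\to0$.

Change variables from $y$ to $(x+y)/2$ in the first term of the numerator. Then $x$ appears only in Lipschitz kernels and in the limits of integration. So the $\bar g_k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $u_k\to u\in\mathscr S_L$ and $\bar g_k\to g$ uniformly.

Thus $g_k\to g$ in $L^1$, $g$ is continuous and $|g|\le1$. With $\Lambda$ formed from $u$, we have $\Lambda_q(g)=0$ for almost every $q$, and hence for every $q$. We claim that

$$f:=g-g(0)(1-u)-g(1)u$$

vanishes. It satisfies $\Lambda_q(f)=0$ for all $q$, and $f(0)=f(1)=0$.

First, $f$ is constant on every maximal interval $[x_1,x_2]$ on which $u$ is constant. This interval is not $[0,1]$, so by symmetry we may assume $x_2<1$. Take $r\in[x_1,x_2)$ and $s>x_2$ close to $x_2$. Then $u(r)=u(c)<u(s)$, so $\Lambda_q(f)=0$ gives $f(r)=f(c)$. Letting $s\downarrow x_2$ yields $f(r)=f((r+x_2)/2)$. Iterating gives $f(r)=f(x_2)$.

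Now suppose $f$ vanishes at both ends of a dyadic interval. If $u$ is constant on the interval, $f$ vanishes at its midpoint by the preceding paragraph. Otherwise it vanishes there because $\Lambda_q(f)=0$. By induction and continuity, $f\equiv0$.

Hence $g_k-[g(0)(1-u_k)+g(1)u_k]\to0$ in $L^1$, a contradiction. $\square$
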